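# An Optimal Tradeoff for Truthful Forecasting Competitions without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecasting competition should give its prize to an accurate forecaster without rewarding misreports. Known mechanisms that are exactly truthful, and accurate with high probability, assume that every forecaster believes the events to be independent. Accurate mechanisms that tolerate correlation are only approximately truthful. In this paper, we remove the independence assumption for the log loss. Each of $N$ forecasters submits an arbitrary joint distribution over the events. We give a strictly truthful mechanism that withholds the prize with probability at most $\delta$ and has regret $O(\log N+1/\delta)$ on every outcome sequence, however long. We prove a matching lower bound for all truthful mechanisms. In particular, no truthful mechanism that always awards the prize has regret independent of the number of events.

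## 1 Introduction

Competitions are a standard way to choose among predictors. The organizer collects forecasts, observes the outcomes, and selects a winner. Selecting the best score gives the wrong incentives, even when the scoring rule is proper. A contestant who only cares about winning can gain by exaggerating (Lichtendahl & Winkler, 2007).

Two families of mechanisms address this problem. *Lottery mechanisms* hold a lottery for each event and count the wins (Witkowski et al., 2023; Komiyama et al., 2025). They are exactly truthful under *belief independence*, which says that the outcome of one event tells a forecaster nothing about the others. *Regularized mechanisms* choose the winner by a smooth function of the scores (Frongillo et al., 2021; 2023). They tolerate limited correlation, but are only approximately truthful.

Belief independence excludes any forecaster who learns from past outcomes, including Bayesian predictors and autoregressive models. It is also hard to do without. A forecaster may believe that one outcome leads to a close finish and another to a landslide. It then has every reason to shade its forecast towards the first. This leaves a basic question: *can a competition be exactly truthful and highly accurate when beliefs are arbitrarily correlated?*

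We answer this question for the log loss. The key idea is to ask for the joint distribution and to treat the probability of each outcome sequence as a bid in a noisy auction for the prize on that sequence. Forecasters pay for their bids from an artificial budget and with a small fraction of their winnings. Each forecaster faces prices computed without its own report, which makes the mechanism truthful. The main work is to show that these separately computed prices nearly agree, so that little of the prize is lost.

Our main result is that the optimal regret of a truthful mechanism that may withhold the prize with probability $\delta$ is
$$\Theta(\log N+1/\delta).$$
Thus $O((\log N+1/\delta)/\epsilon)$ events suffice to bring the expected excess log loss per event below $\epsilon$, with no assumption on the beliefs or the data. We also give extensions to squared error, to competitions that must name a winner, and to online learning.

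## 2 Related Work

Witkowski et al. (2023) introduced two truthful competition mechanisms. The first allows correlated beliefs, but its probability of selecting the best forecaster does not approach one. The second does approach one, under belief independence. Frongillo et al. (2021) showed that the second mechanism needs order $N\log N$ events at constant accuracy. They also showed that multiplicative weights is approximately truthful and needs only $O(\log N/\epsilon^2)$ events. Frongillo et al. (2023) extended this approximate guarantee to events that are each strongly correlated with at most $b$ others, at the cost of a factor $b^2$. These results use the quadratic score and one report per event.

In the online setting, Freeman et al. (2020) asked for a no-regret mechanism that is truthful for non-myopic experts. Komiyama et al. (2025) gave one with regret $\tilde O(\sqrt{TN})$, again under belief independence. Work on comparative testing allows arbitrary dependence (Al-Najjar & Weinstein, 2008; Feinberg & Stewart, 2008). Its aim is to identify an expert who knows the true process, and it does not make honesty a dominant strategy.

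A competition can also be read as a division of goods without money, with outcomes as goods and beliefs as valuations (Freeman et al., 2019). Under this reading, the closest earlier result is the Partial Allocation mechanism of Cole et al. (2013), which may discard a constant fraction of the prize (Sec. 3.2). We take from it the idea of paying with a fraction of one's allocation. Guo & Conitzer (2010) used artificial budgets and increasing prices to divide goods between two agents.

Our construction also uses the payment formula of Myerson (1981), perturbed leaders (Kalai & Vempala, 2005), and pacing multipliers (Conitzer et al., 2022). Its recursion deletes one participant at a time, as in correlation decay arguments (Weitz, 2006). All the proofs below are self-contained.

## 3 Preliminaries

We first define the problem and give two examples. We then introduce the mechanism that we analyze.

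### 3.1 Notation

Let $\Omega$ be a finite set of outcomes. For $T$ binary events, $\Omega=\{0,1\}^T$. There are $N\ge2$ forecasters. Beliefs and reports are distributions on $\Omega$ with full support, and are otherwise unrestricted. Logarithms are natural.

A *mechanism* maps reports $R=(R_1,\dots,R_N)$ and an outcome $y$ to winning probabilities $\pi_j(R,y)\ge0$ with $\sum_j\pi_j(R,y)\le1$. It *withholds at most $\delta$* if this sum is always at least $1-\delta$. It is *truthful* if
$$\mathbb E_{y\sim P}\,\pi_j(P,R_{-j},y)\ \ge\ \mathbb E_{y\sim P}\,\pi_j(R_j,R_{-j},y)$$
for all $j$, $P$ and $R$. It is *strictly truthful* if the inequality is strict whenever $R_j\ne P$.

By the chain rule, $-\log R_j(y)$ is the cumulative log loss of forecaster $j$'s one-step-ahead predictions. The *regret* of a mechanism is
$$\sup_{R,y}\ \sum_j\pi_j(R,y)\,\mathrm{gap}_j,\qquad \mathrm{gap}_j=\max_i\log R_i(y)-\log R_j(y).$$
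Withholding is not charged in the regret. It is measured separately by $\delta$.

### 3.2 Examples of Competition Mechanisms

**Highest likelihood wins.** This rule has zero regret but is not truthful. Against the report $(0.7,0.3)$, a forecaster who believes $(0.6,0.4)$ wins with probability $0.4$ by being honest. It wins with probability $0.6$ by reporting $(0.8,0.2)$.

**Partial Allocation (Cole et al., 2013).** This truthful mechanism computes the allocation that maximizes $\prod_ju_j$, where $u_j$ is $j$'s chance of winning under $R_j$. It then gives each forecaster at least a $1/e$ fraction of its share. Outcome $y$ goes only to maximizers of $R_j(y)/u_j$, and $u_j\in[1/N,1]$, so the regret is at most $\log N$. However, the guarantee on withholding is only $1-1/e$, regardless of the number of events.

### 3.3 Why not ask only for marginals?

Marginal reports cannot support both goals. Suppose a rival reports $0.5$ for every event. Our forecaster believes that the events are i.i.d. with bias $0.6$ with probability $2/3$, and i.i.d. with bias $0.15$ otherwise. Its marginals are $0.45$.

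Suppose that, for i.i.d. events with bias $0.6$, the mechanism selects the report closer to $0.6$ with probability at least $5/6$. Then honesty wins with probability at most $\frac23\cdot\frac16+\frac13=\frac49$. Reporting $0.6$ wins with probability at least $\frac59$. We therefore elicit the joint distribution.

### 3.4 The Paced Race

Fix parameters $0<\gamma\le\eta\le1/200$. For $\lambda>0$, let $\xi_\lambda=E/\eta-E'/\lambda$, where $E$ and $E'$ are independent standard exponentials.

**Races and prices.** For a score $\ell\in\mathbb R$ and rival scores $v=(v_i)_{i\in S}$, define
$$x_\lambda(\ell;v)=\Pr\big[\ell+\xi_\lambda>v_i+\xi^{(i)}\text{ for all }i\in S\big],\qquad p(\ell;v)=\int_{-\infty}^{\ell}e^t\,\partial_tx_\gamma(t;v)\,dt .$$
Here all noise variables are independent, and each $\xi^{(i)}$ is a copy of $\xi_\gamma$. Thus $x_\gamma$ is the chance of winning a symmetric noisy race, and $p$ is the Myerson price of the bid $e^\ell$.

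**Pacing.** A *field* is a list $v=(v_i)_{i\in S}$ of real functions on $\Omega$. Given a field, one report $R$ and an offset $\theta\in\mathbb R$, put $\ell=\theta+\log R$ and
$$c=\sum_{z\in\Omega}p(\ell(z);v(z)),\qquad W_\lambda=\sum_{z\in\Omega}e^{\ell(z)}x_\lambda(\ell(z);v(z)),\qquad B=\max\Big\{W_\gamma,\ \frac{1-\gamma}{\gamma}\,c\Big\}.$$
The *paced offset* of $R$ against $v$ is the unique $\theta$ with $B=1$ (Lemma A.2).

**Recursion.** For $S\subseteq[N]$ and $j\notin S$, define by induction on $|S|$
$$v^S=\big(\theta_i(S\setminus i)+\log R_i\big)_{i\in S},\qquad \theta_j(S)=\text{the paced offset of }R_j\text{ against }v^S .$$
The field $v^S$ depends only on the reports in $S$.

**Winning probabilities.** Let $c_j$ be the value of $c$ for $R_j$ against $v^{[N]\setminus j}$, at the paced offset. The *paced race* is
$$\pi_j(R,y)=\frac{e^{-c_j}}{1+80\gamma}\ x_\gamma\big(v^{[N]}_j(y);\,v^{[N]\setminus j}(y)\big).\tag{1}$$

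## 4 The Tradeoff between Regret and Withholding

This section shows that the paced race is optimal up to a constant factor. Full proofs are in Appendix A. We start with incentives.

**Lemma 4.1.** *The rule (1) is strictly truthful.*

Each forecaster races against a different field, so it is not yet clear that the probabilities in (1) sum to about one. The next lemma controls how the fields differ. Removing one forecaster can move another's offset by a constant, but few forecasters can have that effect. Write
$$d_j(S,r)=|\theta_j(S)-\theta_j(S\setminus r)|.$$

**Lemma 4.2.** *Let $j\notin S$. If $0\le w_r\le\gamma$ for $r\in S$ and $\sum_rw_r\le1$, then*
$$\sum_{r\in S}w_r\,d_j(S,r)\le40\gamma .$$
*In particular, $d_j(S,r)\le40$.*

*Proof sketch.* Removing $r$ affects $j$ in three ways. It shifts the other offsets, and this effect is damped by the factor $\eta$. It frees outcomes where $r$ is a close rival, and these effects have a bounded sum over $r$ because each race has one runner-up. It also frees outcomes where $r$ bids much more than $j$, and $r$'s own budget limits this effect to $O(\gamma)$. ∎

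It follows that the mechanism is close to a single race among all forecasters. Let $x_j^*$ be the probability that $j$ maximizes $v^{[N]}_j(y)+\xi^{(j)}$.

**Lemma 4.3.** *For all reports and outcomes,*
$$1-162\gamma\le\sum_j\pi_j\le1,\qquad \pi_j\le2x_j^*,\qquad \|\pi-x^*\|_1\le322\gamma .$$
*Moreover, every offset $\theta_j(S)$ lies in $[0,\,2\log(6N)]$.*

In this race, the upper tail of the noise costs $\log N/\eta$ in regret, and the lower tail costs $1/\gamma$. Only $\gamma$ must shrink with $\delta$, so the two costs add. The next lemma shows that neither can be avoided.

**Lemma 4.4.** *Let $|\Omega|\ge2$. Suppose a truthful mechanism withholds at most $\delta\in[0,1/4]$ and has regret $\Delta$. Then $\Delta\ge\frac1{50}\log N$. Moreover, $\Delta\ge h/6$ for every integer $h\ge1$ with $2^h<|\Omega|$ and $42\delta h\le1$.*

*Proof sketch.* Let one forecaster be uniform on $2^h$ outcomes. A rival who concentrates on a single outcome must nearly always win there. Using the incentives of both forecasters, we show that an averaged version of the rival's winning probability falls by only $O(\delta)$ each time its support doubles. After $h$ doublings the two reports coincide, and they cannot both nearly always win. ∎

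Our main result combines these lemmas.

**Theorem 4.5.** *Let $N\ge2$ and $0<\delta\le1/4$. For every finite $\Omega$, the paced race with $\eta=1/200$ and $\gamma=\delta/200$ is strictly truthful, withholds at most $\delta$, and has regret at most*
$$410\,(\log N+1/\delta).$$
*Conversely, with $T\ge1/\delta$ binary events, every truthful mechanism that withholds at most $\delta$ has regret at least a universal constant times $\log N+1/\delta$. A truthful mechanism that never withholds has regret at least $(T-1)/6$, for every $T$.*

**Limitations.** The tradeoff is for the log loss. We do not determine the worst-case regret for the quadratic score. Truthfulness holds for every fixed profile of rival reports, which is the immutable-belief notion used by Frongillo et al. (2021). Unlike the notion of Witkowski et al. (2023), it does not cover a forecaster who regards rivals' reports as evidence about the outcome. Finally, the result is information-theoretic: as defined, the mechanism sums over $\Omega$ and recurses over subsets of forecasters.

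### 4.1 Extensions of the Analysis

Appendix B proves three consequences. *First*, if some forecaster knows the true process, the winner's conditional forecasts have expected total squared error $O(\log N+1/\delta)$. *Second*, a strictly truthful variant always names a winner, and adds only $1/N$ to the probability of a poor choice. *Third*, running the mechanism before every event gives a truthful online learner with regret $O(\sqrt T\log N)$ for bounded log losses, without belief independence.

## 5 Conclusion

Exactly truthful and accurate competitions do not require independent beliefs, provided that forecasters submit joint distributions and are compared by log loss. The cost of truthfulness is regret $\Theta(\log N+1/\delta)$, where $\delta$ is the probability of withholding the prize. An efficient implementation and the corresponding tradeoff for other proper losses remain open.

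# Appendices

Appendix A proves the results of Sec. 4. Appendix B states and proves the extensions.

## A Proofs

### A.1 Properties of the Race

Let $f_\lambda$, $F_\lambda$ and $\bar F_\lambda=1-F_\lambda$ be the density, distribution function and tail of $\xi_\lambda$. We drop the subscript when $\lambda=\gamma$. With $s_-=\max(-s,0)$, direct computation gives
$$f_\lambda(s)=\frac{\eta\lambda}{\eta+\lambda}\min\{e^{-\eta s},e^{\lambda s}\},\qquad \frac{\bar F_\lambda(s)}{f_\lambda(s)}=\frac{e^{\lambda s_-}}{\eta}+\frac{e^{\lambda s_-}-1}{\lambda}.$$
These formulas give the following facts, for all $s$ and all $u\ge0$.

- **(N1)** $f_\lambda(s-u)\le e^{\eta u}f_\lambda(s)$ and $\bar F_\lambda(s-u)\le e^{\eta u}\bar F_\lambda(s)$.
- **(N2)** $f\le\gamma F\le\gamma$ and $f(s)\le e^{\gamma u}f(s-u)$.
- **(N3)** The hazard rate $f_\lambda/\bar F_\lambda$ is at most $\eta$, nondecreasing in $s$, and nonincreasing in $\lambda$.

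We have $x_\lambda(\ell;v)=\int f_\lambda(\nu-\ell)\prod_{k\in S}F(\nu-v_k)\,d\nu$. For $i\in S$, define
$$m_{\lambda,i}=\int f_\lambda(\nu-\ell)f(\nu-v_i)\prod_{k\ne i}F(\nu-v_k)\,d\nu,$$
$$n_{\lambda,i}=\int \bar F_\lambda(\nu-\ell)f(\nu-v_i)\prod_{k\ne i}F(\nu-v_k)\,d\nu .$$
Then $m_{\lambda,i}=-\partial x_\lambda/\partial v_i$, and $n_{\lambda,i}$ is the probability of winning with $i$ as runner-up.

**Lemma A.1.** *Let $\lambda\ge\gamma$.*

*(a) We have $\sum_in_{\lambda,i}\le x_\lambda$, $\ m_{\lambda,i}\le\min\{\eta n_{\lambda,i},\gamma x_\lambda\}$, and $0\le\partial_\ell x_\lambda=\sum_im_{\lambda,i}\le\eta x_\lambda$.*

*(b) Moving each $v_i$ by at most $40$ changes $x_\lambda$, $m_{\lambda,i}$ and $n_{\lambda,i}$ by a factor of at most $2$.*

*(c) For all real $s,t$, with $t_+=\max(t,0)$,*
$$f_\lambda(s)\bar F(s-t)\le e\,\bar F_\lambda(s)f(s-t)+\gamma t_+f_\lambda(s).$$

*Proof.* (a) The runner-up events are disjoint. The bounds on $m_{\lambda,i}$ follow from (N3) and (N2). The derivative formula holds because $x_\lambda$ is unchanged by a common shift of all scores.

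(b) Let $v'$ be the moved scores, and substitute $\nu\mapsto\nu-40$ in the integrals for $v'$. By (N1), the factor involving $\ell$ grows by at most $e^{40\eta}$. The argument $\nu-40-v_k'$ lies in $[\nu-v_k-80,\ \nu-v_k]$. So each factor $F$ is at most its counterpart for $v$, and the factor $f$ is at most $e^{80\eta}$ times its counterpart. Finally, $e^{120\eta}<2$, and the roles of $v$ and $v'$ can be exchanged.

(c) If $t\le0$, then (N3) gives $f_\lambda(s)/\bar F_\lambda(s)\le f(s-t)/\bar F(s-t)$. If $t\ge1/\gamma$, the last term alone suffices. If $0<t<1/\gamma$, then (N2) gives $\bar F(s-t)\le\bar F(s)+\gamma t$, while (N3) and (N2) give
$$f_\lambda(s)\bar F(s)\le\bar F_\lambda(s)f(s)\le e\,\bar F_\lambda(s)f(s-t).\qquad∎$$

**Lemma A.2.** *For every report and field, $\frac{1-\gamma}{\gamma}c=W_1-W_\gamma$. Hence*
$$B=\max\{W_\gamma,\ W_1-W_\gamma\},\qquad W_1/2\le B\le W_1.$$
*The function $\log B$ increases in $\theta$ at rate at least $1-\eta$. So the paced offset exists and is unique. At this offset, $W_\gamma\le1\le W_1\le2$ and $c\le\gamma/(1-\gamma)$.*

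*Proof.* Fix the rival scores, and let $\psi(\ell)=\Pr[\ell+E/\eta>v_i+\xi^{(i)}\text{ for all }i]$. Then $x_\lambda(\ell)=\lambda\int_{-\infty}^\ell e^{-\lambda(\ell-t)}\psi(t)\,dt$, so $x_\lambda'=\lambda(\psi-x_\lambda)$. Therefore
$$\frac{d}{d\ell}\big[e^\ell(x_1-x_\gamma)\big]=(1-\gamma)e^\ell(\psi-x_\gamma)=\frac{1-\gamma}{\gamma}e^\ell x_\gamma' .$$
Integrating and summing over outcomes gives the identity.

By Lemma A.1(a), $W_\lambda\le\partial_\theta W_\lambda\le(1+\eta)W_\lambda$. Thus $\partial_\theta W_\gamma\ge W_\gamma$ and
$$\partial_\theta(W_1-W_\gamma)\ge W_1-W_\gamma-\eta W_\gamma .$$
Whichever term attains the maximum has derivative at least $(1-\eta)B$. Since $B$ is positive and locally Lipschitz, the rate bound follows. The last claims follow from $B=1$. ∎

### A.2 Proof of Lemma 4.1

Fix $j$. The field $v=v^{[N]\setminus j}$ is nonempty and does not depend on $j$'s report. Let $P$ be $j$'s belief, and let $\ell=\theta+\log P$ be its paced score when it is honest. Let $\ell'$ be its paced score under a different report. Then $\ell'\ne\ell$, because a report is proportional to the exponential of its score.

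Let $c$ and $c'$ be the two costs. Put $u=\mathbb E_{z\sim P}\,x_\gamma(\ell(z);v(z))$, and define $u'$ likewise from $\ell'$. We must show that $\log(u'/u)<c'-c$.

Since $\partial_tx_\gamma>0$, at each outcome we have
$$p(\ell';v)-p(\ell;v)-e^{\ell}\big(x_\gamma(\ell';v)-x_\gamma(\ell;v)\big)=\int_\ell^{\ell'}(e^t-e^\ell)\,\partial_tx_\gamma(t;v)\,dt\ \ge0 .$$
The inequality is strict wherever $\ell'\ne\ell$. Sum over outcomes, and note that the honest report has $W_\gamma=e^\theta u$. This gives
$$c'-c>W_\gamma\,(u'/u-1)\ge W_\gamma\log(u'/u).$$
If $W_\gamma=1$, we are done. Otherwise $W_\gamma<1$, so $c=\gamma/(1-\gamma)\ge c'$. Then $\log(u'/u)<(c'-c)/W_\gamma\le c'-c$. ∎

### A.3 Proof of Lemma 4.2

We use induction on $|S|$. The empty case is trivial. Putting weight $\gamma$ on one index shows that the main inequality implies $d_j(S,r)\le40$. We may therefore use both statements for smaller sets.

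Hold $j$'s score fixed at $\ell=\theta_j(S)+\log R_j$, and regard $W_\lambda$ and $B$ as functions of the field. Thus $B(v^S)=1$. Sums over $\lambda$ range over $\{\gamma,1\}$. Define
$$\mu_i=\sum_\lambda\sum_ze^{\ell(z)}n_{\lambda,i}\big(\ell(z);v^S(z)\big).$$
By Lemmas A.1(a) and A.2, $\sum_{i\in S}\mu_i\le3$.

For $r\in S$, let $\tilde v^r$ be the field consisting of $v^{S\setminus r}$ together with the entry $v_r^S$. We move from $v^S$ to $\tilde v^r$, and then to $v^{S\setminus r}$.

**Step 1: shifting the other rivals.** The fields $v^S$ and $\tilde v^r$ agree in entry $r$. In entry $i\ne r$ they differ by $d_i(S\setminus i,r)$, which is at most $40$ by induction. Integrating along the segment between them and using Lemma A.1(a,b),
$$\sum_\lambda\big|W_\lambda(\tilde v^r)-W_\lambda(v^S)\big|\le2\eta\sum_{i\ne r}\mu_i\,d_i(S\setminus i,r).\tag{2}$$

**Step 2: deleting $r$.** Fix an outcome, suppress it in the notation, and put $t=v_r^S-\ell$. By Lemma A.1(c),
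$$\begin{aligned}
0\le x_\lambda(\ell;v^{S\setminus r})-x_\lambda(\ell;\tilde v^r)&=\int f_\lambda(s)\bar F(s-t)\prod_{i\ne r}F\big(\ell+s-v_i^{S\setminus r}\big)\,ds\\
&\le e\,n_{\lambda,r}(\ell;\tilde v^r)+\gamma t_+\,x_\lambda(\ell;v^{S\setminus r}).
\end{aligned}$$
Since $t_+e^{-t}\le1/e$ and $x_\lambda$ is nondecreasing in its first argument,
$$e^\ell\,t_+\,x_\lambda(\ell;v^{S\setminus r})\le\frac1e\,e^{v_r^S}x_\lambda\big(v_r^S;v^{S\setminus r}\big).$$
By the recursion, $v_r^S$ is exactly the paced score of $r$ against $v^{S\setminus r}$. So Lemma A.2, applied to $r$, shows that the right side sums to at most $3/e$ over outcomes and $\lambda$. Using Lemma A.1(b) for the term $n_{\lambda,r}$, we obtain
$$\sum_\lambda\big|W_\lambda(v^{S\setminus r})-W_\lambda(\tilde v^r)\big|\le2e\mu_r+3\gamma/e.\tag{3}$$

**Step 3: returning to offsets.** Put $B_r=B(v^{S\setminus r})$. By the formula for $B$ in Lemma A.2, $|B_r-1|$ is at most the sum of the right sides of (2) and (3). Also,
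$$B_r\ge\tfrac12W_1(v^{S\setminus r})\ge\tfrac12W_1(\tilde v^r)\ge\tfrac14W_1(v^S)\ge\tfrac14 .$$
On $[1/4,\infty)$ we have $|\log b|\le\frac43\log4\cdot|b-1|$. The rate bound in Lemma A.2 then gives
$$d_j(S,r)\le\frac{|\log B_r|}{1-\eta}\le2|B_r-1|.$$
Multiply by $w_r$ and sum. By induction, $\sum_{r\ne i}w_rd_i(S\setminus i,r)\le40\gamma$ for each $i$. Hence
$$\sum_rw_rd_j(S,r)\le2\big(2\eta\cdot3\cdot40\gamma+6e\gamma+3\gamma/e\big)\le38\gamma .\qquad∎$$

### A.4 Proof of Lemma 4.3

**Step 1: comparison with one race.** Fix $y$ and let $v=v^{[N]}(y)$. Then $x_j^*=x_\gamma(v_j;v_{-j})$ and $\sum_jx^*_j=1$. Put
$$\hat x_j=x_\gamma\big(v_j;v^{[N]\setminus j}(y)\big),\qquad M_{ij}=m_{\gamma,i}(v_j;v_{-j}).$$
The integral defining $M_{ij}$ is symmetric in $i$ and $j$. So Lemma A.1(a) gives $M_{ij}\le\gamma x_i^*$ and $\sum_{j\ne i}M_{ij}\le\eta x_i^*$.

The scores of rival $i$ in $\hat x_j$ and in $x_j^*$ differ by $d_i([N]\setminus i,j)\le40$. Lemma A.1(b) gives $\hat x_j\le2x_j^*$, and also
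$$\sum_j|\hat x_j-x_j^*|\le2\sum_i\sum_{j\ne i}M_{ij}\,d_i([N]\setminus i,j)\le2\sum_i40\gamma\,x_i^*=80\gamma .$$
The second inequality is Lemma 4.2 with $w_j=M_{ij}/x_i^*$.

Since $0\le c_j\le2\gamma$, we have $\pi_j\le\hat x_j$ and
$$1\ge\sum_j\pi_j\ge e^{-2\gamma}\,\frac{1-80\gamma}{1+80\gamma}\ge1-162\gamma .$$
It follows that $\|\pi-\hat x\|_1\le242\gamma$, and so $\|\pi-x^*\|_1\le322\gamma$.

**Step 2: range of the offsets.** Let $\theta=\theta_j(S)$. Since $1\le W_1\le e^\theta$, we have $\theta\ge0$.

For the upper bound, use induction on $|S|$ and suppose that $\theta>2\log(6N)$. Then $\theta$ exceeds every offset in $v^S$. Draw $z\sim R_j$. The sum $\sum_{i\in S}R_i(z)/R_j(z)$ has mean $|S|\le N$. So with probability at least $1/2$, every rival score exceeds $j$'s score by at most $\log(2N)$.

Independently, with probability at least $1/2$, every rival's noise is at most $\eta^{-1}\log(2N)$. Also, $\xi_1$ exceeds $(1+\eta^{-1})\log(2N)$ with probability $(1+\eta)^{-1}(2N)^{-1-\eta}$. Hence
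$$2\ge W_1\ge\frac{e^\theta}{4(1+\eta)(2N)^{1+\eta}}.$$
This gives $e^\theta\le36N^2$, a contradiction. ∎

### A.5 Proof of Lemma 4.4

We may assume that $\Delta$ is finite. We assume no continuity or symmetry of the mechanism.

**Step 0: the bound in $N$.** Fix an outcome $z$, and let everyone report the same $P$, with $P(z)=N^{-1/2}$. Some forecaster $j$ wins with probability at most $1/N$ under $P$. By truthfulness, no report gives $j$ more than $N^{-1/2}$ at $z$. Let $j$ report probability tending to one on $z$. Then
$$\Delta\ge(1-\delta-N^{-1/2})\cdot\tfrac12\log N\ge\tfrac1{50}\log N .$$

**Step 1: reduction to two forecasters.** Choose a set $Z$ of $n=2^h$ outcomes and one further outcome $\omega$. Let $P,Q\in\mathbb R_{\ge0}^Z$ be nonzero. Forecasters 1 and 2 report $P$ and $Q$, normalized, and all others report the point mass at $\omega$. Mix every report with weight $\epsilon$ of the uniform distribution on $\Omega$.

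Take limits of the winning probabilities along one fixed nonprincipal ultrafilter on $\epsilon=1/2,1/3,\dots$. Let $a(P,Q)$ and $a'(P,Q)$ in $[0,1]^Z$ be the limits for forecasters 1 and 2, and put $b=\mathbf 1-a'$. Truthfulness passes to the limit:
$$\langle P,a(P,Q)\rangle\ge\langle P,a(P',Q)\rangle,\qquad\langle Q,b(P,Q)\rangle\le\langle Q,b(P,Q')\rangle.\tag{4}$$
Since the regret is finite, a forecaster whose gap tends to infinity has limiting probability zero. Thus $a\le b$, and:

- $b_z\le a_z+\delta$ if $P_z+Q_z>0$;
- $a_z\ge1-\delta$ if $Q_z=0<P_z$;
- $b_z\le\delta$ if $P_z=0<Q_z$.

By exchanging the two forecasters if necessary, assume $\langle\mathbf 1,a'(\mathbf 1,\mathbf 1)\rangle\ge(1-\delta)n/2$.

**Step 2: a set function.** For $Q\ge0$, define $\Phi(P,Q)=\inf_{Q'\ne0}\langle Q,b(P,Q')\rangle$. This is concave and Lipschitz in $Q$. By (4), $b(P,Q)$ is a supergradient at each $Q\neq0$. Hence increments of $\Phi(P,\cdot)$ along segments are line integrals of $b$. For nonempty $A\subseteq Z$, put
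$$\Gamma(A)=\Phi(\mathbf 1_A,\mathbf 1)-\Phi(\mathbf 1_A,\mathbf 1_{Z\setminus A}).$$
Then $\Gamma(Z)=\langle\mathbf 1,b(\mathbf 1,\mathbf 1)\rangle\le(1+\delta)n/2$.

Now take $A=\{z\}$. Along the segment that defines $\Gamma(A)$, forecaster 1 gives $z$ probability one and forecaster 2 gives it at most $1/n$. The regret bound forces $a'_z\le\Delta/\log n$, so
$$\Gamma(\{z\})\ge1-\Delta/\log n .$$

Steps 3–5 prove that, for disjoint sets $G,H$ of equal size $g$,
$$\Gamma(G\cup H)\ge\Gamma(G)+\Gamma(H)-20\delta g.\tag{5}$$
Apply (5) along a balanced binary tree with leaves $Z$. Each of the $h$ levels loses $10\delta n$, so
$$\frac{1+\delta}{2}\ge1-\frac{\Delta}{h\log2}-10\delta h .$$
Since $\delta/2+10\delta h\le1/4$, this gives $\Delta\ge h\log2/4\ge h/6$, as claimed.

**Step 3: restriction to a plane.** For $p,q\in\mathbb R^2_{\ge0}$, take
$$P=p_1\mathbf 1_G+p_2\mathbf 1_H,\qquad Q=q_1\mathbf 1_G+q_2\mathbf 1_H+\mathbf 1_{Z\setminus(G\cup H)} .$$
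From now on, $a(p,q)$ and $b(p,q)$ in $[0,1]^2$ denote averages over $G$ and over $H$. They satisfy the first inequality in (4) and the bounds listed after it.

The function $\phi_p(q)=\Phi(P,Q)/g$ is concave and nondecreasing, with supergradient $b(p,q)$. In particular, $b(p,\cdot)$ equals the gradient almost everywhere and is Lebesgue measurable. We will integrate only $b$, never $a$.

Write $\phi$, $\phi_G$, $\phi_H$ for $\phi_p$ with $p=(1,1)$, $(1,0)$, $(0,1)$. Then
$$\Gamma(G)/g=\phi_G(1,1)-\phi_G(0,1),\qquad\Gamma(H)/g=\phi_H(1,1)-\phi_H(1,0).$$
For every $s\in[1,2]$,
$$\frac{\Gamma(G\cup H)}{g}=\underbrace{[\phi(0,s)-\phi(0,0)]-[\phi(1,s)-\phi(1,1)]}_{I(s)}+\underbrace{\phi(1,s)-\phi(0,s)}_{J(s)} .$$
It suffices to show that $I(s)\ge\Gamma(H)/g-6\delta$ and that $\int_1^2J(s)\,ds\ge\Gamma(G)/g-14\delta$.

**Step 4: the term $I$.** Let $q=(0,\sigma)$ with $\sigma>0$, and let $\tau>0$. We have $a_1((\tau,1),q)\ge1-\delta$. Apply (4) to the belief $(1,1)$ with deviation $(\tau,1)$, and then to the belief $(\tau,1)$ with deviation $(0,1)$:
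$$a_2((1,1),q)\ge a_2((\tau,1),q)-\delta\ge a_2((0,1),q)-\delta-\tau .$$
Letting $\tau\to0$ gives $b_2((1,1),q)\ge b_2((0,1),q)-2\delta$.

At $q=(1,\sigma)$, applying (4) to the belief $(0,1)$ gives $b_2((1,1),q)\le b_2((0,1),q)+\delta$. Integrating these two bounds,
$$I(s)\ge[\phi_H(0,s)-\phi_H(1,s)]+[\phi_H(1,1)-\phi_H(0,0)]-5\delta .$$
The first bracket is at least $-\delta$, because $b_1((0,1),q)\le\delta$ when $q_1>0$. The second is at least $\Gamma(H)/g$, by monotonicity. So $I(s)\ge\Gamma(H)/g-6\delta$.

**Step 5: the term $J$.** Let $t_k=2^{-k}$ and $p^k=(1,t_k)$ for $k\ge0$. Write $a^k,b^k,\phi^k$ for the corresponding functions of $q$, and put $\Lambda_k=\phi^k-\phi^{k+1}$. Fix $K\ge1$.

*Slanted segments.* For each $q\neq0$ and each interval of indices $k_1\le k\le k_2$,
$$\sum_{k=k_1}^{k_2}\langle p^k,b^k-b^{k+1}\rangle\ge-2\delta.\tag{6}$$
Indeed, with $a$ in place of $b$, every term is nonnegative by (4). The errors $\varepsilon^k=b^k-a^k$ lie in $[0,\delta]^2$. Summing by parts, they contribute
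$$\langle p^{k_1},\varepsilon^{k_1}\rangle+\sum_{k=k_1+1}^{k_2}\langle p^k-p^{k-1},\varepsilon^k\rangle-\langle p^{k_2},\varepsilon^{k_2+1}\rangle\ge-\delta(t_{k_1}-t_{k_2})-\delta(1+t_{k_2})\ge-2\delta .$$

Consider the parallelograms
$$D_k=\{q:\ 0\le q_1\le1,\ \ 1\le q_2+t_k(1-q_1)\le2\}\subseteq[0,1]\times[0,2].$$
The set $D_k$ is swept by the segments from $(0,s-t_k)$ to $(1,s)$, for $s\in[1,2]$. These segments have direction $p^k$, so
$$\int_{D_k}\langle p^k,b^k-b^{k+1}\rangle\,dq=\int_1^2[\Lambda_k(1,s)-\Lambda_k(0,s-t_k)]\,ds .$$
For each $q$, the indices $k<K$ with $q\in D_k$ form an interval, possibly empty. Integrating (6) over $[0,1]\times[0,2]$ therefore gives
$$\sum_{k<K}\int_1^2[\Lambda_k(1,s)-\Lambda_k(0,s-t_k)]\,ds\ge-4\delta.\tag{7}$$

*The axis.* At $q=(0,\sigma)$ with $\sigma>0$, applying (4) in both directions gives
$$t_{k+1}(a_2^k-a_2^{k+1})\le a_1^{k+1}-a_1^k\le t_k(a_2^k-a_2^{k+1}).$$
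So $a_2^k\ge a_2^{k+1}$. Since every $a_1^k$ lies in $[1-\delta,1]$, telescoping gives $\sum_kt_k(a_2^k-a_2^{k+1})\le2\delta$. Since $\sum_kt_k=2$, it follows that $\sum_kt_k(b_2^k-b_2^{k+1})_+\le4\delta$. Hence
$$\sum_{k<K}\int_1^2[\Lambda_k(0,s)-\Lambda_k(0,s-t_k)]\,ds\le\sum_{k<K}t_k\int_0^2(b_2^k-b_2^{k+1})_+(0,\sigma)\,d\sigma\le8\delta.\tag{8}$$

*Combining.* Subtract (8) from (7) and telescope, using $\phi^0=\phi$:
$$\int_1^2J(s)\,ds\ge\int_1^2[\phi^K(1,s)-\phi^K(0,s)]\,ds-12\delta .$$
By (4), $a_1^K(q)\ge a_1((1,0),q)-t_K$. So $b_1^K(q)\ge b_1((1,0),q)-\delta-t_K$, and
$$\phi^K(1,s)-\phi^K(0,s)\ge\phi_G(1,s)-\phi_G(0,s)-\delta-t_K\ge\Gamma(G)/g-2\delta-t_K .$$
The last inequality uses $0\le b_2((1,0),q)\le\delta$ for $q_2>0$. Letting $K\to\infty$ gives $\int_1^2J(s)\,ds\ge\Gamma(G)/g-14\delta$. This proves (5) and the lemma. ∎

### A.6 Proof of Theorem 4.5

By Lemmas 4.1 and 4.3, the paced race is a strictly truthful mechanism that withholds at most $162\gamma\le\delta$.

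Fix $y$, let $j^*$ maximize $R_j(y)$, and let $\hat\jmath$ be the winner of the race that defines $x^*$. Comparing their perturbed scores and using the range of the offsets,
$$\mathrm{gap}_{\hat\jmath}\le2\log(6N)+\max_j\xi^{(j)}-\xi^{(j^*)}.\tag{9}$$
We have $\mathbb E\max_j\xi^{(j)}\le(1+\log N)/\eta$ and $\mathbb E\,\xi^{(j^*)}=1/\eta-1/\gamma$. Since $\pi_j\le2x_j^*$, the regret is at most
$$2\Big(2\log(6N)+\frac{\log N}{\eta}+\frac1\gamma\Big)\le410\,(\log N+1/\delta).$$

For the converse, Lemma 4.4 gives $\Delta\ge\frac1{50}\log N$. This suffices if $\delta>1/42$. Otherwise, also apply the lemma with $h=\lfloor1/(42\delta)\rfloor\le T-1$, which gives $\Delta\ge1/(504\delta)$. For a mechanism that never withholds, take $\delta=0$ and $h=T-1$. ∎

## B Extensions

### B.1 Squared Error

Let $\Omega=\{0,1\}^T$, and let $y$ be drawn from a process $D$. Define
$$\mathrm{err}_j=\sum_{t=1}^T\big(R_j(y_t=1\mid y_{<t})-D(y_t=1\mid y_{<t})\big)^2 .$$

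**Corollary B.1.** *If some forecaster reports $D$, the mechanism of Theorem 4.5 satisfies*
$$\mathbb E_{y\sim D}\sum_j\pi_j\,\mathrm{err}_j\le410(\log N+1/\delta)+2\log(N+1).$$

*Proof.* Let $\rho_{j,t}=\sum_{s\in\{0,1\}}\sqrt{R_j(s\mid y_{<t})D(s\mid y_{<t})}$. By successive conditioning,
$$Y_j=\sqrt{R_j(y)/D(y)}\Big/\prod_t\rho_{j,t}$$
has mean one under $D$. By Cauchy–Schwarz, the $t$-th term of $\mathrm{err}_j$ is at most $1-\rho_{j,t}^2\le-2\log\rho_{j,t}$. Hence
$$\mathrm{err}_j\le\log\frac{D(y)}{R_j(y)}+2\log Y_j\le\mathrm{gap}_j+2\log\Big(1+\sum_iY_i\Big).$$
Apply Theorem 4.5 and Jensen's inequality. ∎

### B.2 Always Naming a Winner

We use the residual claimant of Green & Laffont (1979). Set aside one forecaster uniformly at random, and run the mechanism of Theorem 4.5 on the others. If it withholds the prize, award it to the forecaster who was set aside.

**Corollary B.2.** *For $N\ge3$, this mechanism is strictly truthful and always names a winner. For all reports and outcomes, with probability at least $1-1/N-2\delta$, the winner's gap is $O(\log N+\delta^{-1}\log(1/\delta))$.*

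*Proof.* A forecaster's report has no effect when it is set aside. Otherwise, honesty is strictly optimal by Lemma 4.1.

With probability at least $1-1/N$, a best forecaster $j^*$ takes part. In that case, consider (9). Except with probability $\delta/2$, we have $\max_j\xi^{(j)}\le\eta^{-1}\log(4N/\delta)$ and $-\xi^{(j^*)}\le\gamma^{-1}\log(4/\delta)$. Since $\pi_j\le2x_j^*$, participants with a larger gap win with total probability at most $\delta$. The forecaster who was set aside wins with probability at most $\delta$. ∎

### B.3 Online Learning

Each forecaster submits its joint distribution once. At each time $t=1,\dots,T+1$, run the paced race on the marginal distributions of the first $t-1$ events. For $t\le T$, the learner uses the winner's conditional forecast of event $t$.

**Corollary B.3.** *Let $L\ge1$ and $\eta=\gamma=1/(200L\sqrt T)$. Under any belief, honesty simultaneously maximizes a forecaster's probability of being selected at every time. It is the unique maximizer at time $T+1$.*

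*Suppose that all one-step log losses on the realized sequence lie in $[0,L]$, and charge loss $L$ for a round with no winner. Then the learner's expected cumulative loss exceeds that of the best forecaster by $O(L\sqrt T\log N)$.*

*Proof.* The incentive claims follow from Lemma 4.1, applied at each time.

For the loss, we use the usual potential for perturbed leaders, $\Psi(u)=\mathbb E\max_j(u_j+\xi^{(j)})$. Its gradient is the vector of winning probabilities in the race. By Lemma A.1(a), the absolute values of the entries of its Hessian sum to at most $2\eta$.

Let $l_t$ be the vector of losses in round $t$, and put $u_t=-\sum_{s<t}l_s$. Taylor's theorem gives
$$\Psi(u_{t+1})\le\Psi(u_t)-\langle\nabla\Psi(u_t),l_t\rangle+\eta L^2 .$$
Since $\gamma=\eta$, the noise has mean zero, so $\Psi(u)\ge\max_ju_j$. Also, $\Psi(0)\le(1+\log N)/\eta$. Hence playing $\nabla\Psi(u_t)$ has regret at most $(1+\log N)/\eta+\eta L^2T$.

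By Lemma 4.3 and the Hessian bound, the mechanism's probabilities at time $t$ are within $322\eta+4\eta\log(6N)$ of $\nabla\Psi(u_t)$ in $\ell_1$. This adds $O(LT\eta\log N)$ to the loss, including the rounds with no winner. Substituting the value of $\eta$ proves the claim. ∎
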